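\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{On the sample size needed by affine invariant tests of normality\\ and the optimality of the zero bias test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An affine invariant test of $d$-variate normality is trivial unless the sample size $n$ exceeds $d+1$. We determine how much larger $n$ has to be as $d\to\infty$. Against affine images of independent components with mean excess kurtosis $\kappa$, and for $(n-d)/\sqrt d\to c$, the best invariant test of level $\alpha$ has limiting power $\Phi(|\kappa|c/\sqrt8-z_\alpha)$. For $\kappa\neq0$, consistent invariant testing is thus possible if and only if $(n-d)/\sqrt d\to\infty$. For finite $c$ the bound is attained by the $d$-variate version of Ebner's zero bias test, with a tuning parameter proportional to $d$ that lies above $d/14$ if $\kappa>0$ and below $d/14$ if $\kappa<0$. The main step is an expansion of the likelihood ratio of the scaled residuals, which we obtain from an approximate differential equation on a Grassmann manifold.
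\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X_1,\ldots,X_n$ be independent and identically distributed (iid.) random vectors in $\R^d$ with a Lebesgue density, where $n\ge d+1$. We wish to test
\[
H_0:\ \PP^{X_1}\in\{N_d(\mu,\Sigma)\mid \mu\in\R^d,\ \Sigma\text{ positive definite}\}.
\]
The hypothesis is not changed by regular affine maps, and it is customary to ask the same of the test, see the surveys \cite{EH:2020,H:2002}. Writing $\overline X_n$ for the sample mean and $S_n=\frac1n\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$, an affine invariant test is a function of the inner products of the scaled residuals
\[
Y_j=S_n^{-1/2}(X_j-\overline X_n),\qquad j=1,\ldots,n.
\]
A classical example is Mardia's kurtosis $b_{2,d}=\frac1n\sum_j|Y_j|^4$, see \cite{M:1970}. Locally best invariant tests for fixed $n$ and $d$ are derived in \cite{SM:1982,TMK:2006}. When $n=d+1$, the inner products are constant, and no invariant test has any power. Recent tests for high dimensional data give up affine invariance and restrict the covariance matrix, see \cite{BL:2025,CX:2023}. To our knowledge, it has not been determined at which sample size invariant tests begin to work, or which of them is then the best.

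Our starting point is the test of Ebner \cite{E:2021}. The standard normal law is the fixed point of the zero bias transform \cite{GR:1997}, which means that its characteristic function solves $\varphi'(t)+t\varphi(t)=0$. With $\varphi_n(t)=\frac1n\sum_j\exp(\mathrm{i}t^\top Y_j)$ and a tuning parameter $a>0$, the $d$-variate form of Ebner's statistic is
\begin{align}
Z_{n,a}&=n\int_{\R^d}|\nabla\varphi_n(t)+t\varphi_n(t)|^2e^{-a|t|^2}\dd t\nonumber\\
&=\frac1n\Big(\frac\pi a\Big)^{d/2}\sum_{j,k=1}^n\Big(Y_j^\top Y_k+\frac d{2a}-\frac{2a+1}{4a^2}|Y_j-Y_k|^2\Big)\exp\Big(-\frac{|Y_j-Y_k|^2}{4a}\Big),\label{eq:Z}
\end{align}
and large values are significant. The multivariate case, the efficiency of the test and the choice of $a$ are raised as problems in \cite{E:2021}. A variant of (\ref{eq:Z}), with the normal characteristic function in place of the second $\varphi_n$, is studied for fixed $d$ in \cite{EHS:2022}.

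We let $d\to\infty$ and consider the independent component alternatives
\begin{equation}\label{eq:alt}
X_j=\mu+A\xi_j,\qquad \xi_j\sim F_1\otimes\cdots\otimes F_d,\qquad F_i\in\F,\qquad \frac1d\sum_{i=1}^d\kappa_4(F_i)\to\kappa .
\end{equation}
Here $A$ is regular, $\kappa_4$ denotes the fourth cumulant, and $\mu$, $A$ and the $F_i$ may depend on $d$. For fixed constants $\delta_0>0$ and $C_1,C_2,\ldots$, the class $\F$ consists of the laws with mean $0$ and variance $1$ whose $k$th absolute moment is at most $C_k$ for each $k$, and which have a density that is at least $\delta_0$ on some interval of length $\delta_0$. Neither symmetry nor smoothness is assumed. After standardization, this covers uniform, beta, gamma, Weibull, Gumbel and lognormal laws as well as finite normal mixtures.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We prove that, if $(n-d)/\sqrt d\to c$, the largest power that an affine invariant test of level $\alpha$ can have against (\ref{eq:alt}) converges to
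\begin{equation}\label{eq:env}
\Phi\Big(\frac{|\kappa|\,c}{\sqrt8}-z_\alpha\Big).
\end{equation}
The competing tests may depend on $F_1,\ldots,F_d$ in any way. Nevertheless, no feature of these laws other than $\kappa$ enters the limit, not even their skewness. For finite $c$, the test based on $Z_{n,a}$ attains (\ref{eq:env}) when $a/d$ lies on the appropriate side of $1/14$.

The result is also a statement on random matrices. It gives the limiting total variation distance between a uniformly distributed subspace and the orthogonal complement of the columns of a centred random matrix. The closest earlier work that we know is by Nguyen and Vu \cite{NV:2018}, who build on \cite{TV:2010}. For a hyperplane spanned by random vectors with iid.\ subgaussian entries, they show that $n^{\delta}$ coordinates of the normal vector are jointly asymptotically normal, for some small $\delta>0$. They do not centre and allow discrete entries. We need densities, but we obtain the law of the whole subspace, up to and including the dimension at which it ceases to be universal.

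We proceed as follows. Section \ref{sec:null} introduces the maximal invariant and treats $b_{2,d}$ and $Z_{n,a}$ under $H_0$. Section \ref{sec:cont} contains the main theorem, the expansion of the likelihood ratio. The consequences for consistency and power are drawn in Section \ref{sec:power}, and Section \ref{sec:conc} lists what remains open. The lemmas are proved in the Appendix.

\section{Asymptotic null distribution}\label{sec:null}
Put
\[
m=n-1-d,\qquad \tau=m/n,\qquad \eps=n^{-1/4}.
\]
Except in Section \ref{sec:power}, we assume $m/\sqrt d\to c\in(0,\infty)$, so that $m\asymp\eps^{-2}$ and $\tau\asymp\eps^2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for both inner products and $\circ$ for the entrywise product. Further, $\diag A$ is the vector of diagonal entries of $A$, and $\Diag(v)$ is the diagonal matrix with diagonal $v$. Expectation under $H_0$ is denoted by $\E_0$.

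An event is \emph{overwhelming} if its complement has probability $O(n^{-D})$ for every $D$. As in \cite{EY:2017}, $U\prec U'$ and $U=O_\prec(U')$ mean that $\{|U|\le n^\delta U'\}$ is overwhelming for every $\delta>0$. All such bounds are uniform in the indices and in the laws chosen from $\F$. The variables to which we apply them have second moments bounded by a power of $n$, so the bounds carry over to expectations.

Let $\Xi$ be the $n\times d$ matrix with rows $\xi_j^\top$, and let $x_1,\ldots,x_d$ be its columns. Put $\one=(1,\ldots,1)^\top\in\R^n$ and $J=I-\one\one^\top/n$. Let $Q$ be the orthogonal projection onto $\{\one,x_1,\ldots,x_d\}^\perp$, and put $P=J-Q$. Then
\[
Y_j^\top Y_k=nP_{jk},
\]
so the affine invariant tests are exactly the functions of $Q$. The matrix $Q$ takes values in the Grassmann manifold $\G_m$ of orthogonal projections of rank $m$ that annihilate $\one$. Under $H_0$ its law is invariant under the rotations that fix $\one$, hence it is the uniform distribution $\sigma$.

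We identify the tangent vectors at $Q$ with the matrices $\Theta$ satisfying $\Theta=Q\Theta P$, and we give $\Theta$ the length $\|\Theta\|$. It is the direction of the curve $e^{t\Omega}Qe^{-t\Omega}$ with $\Omega=\Theta^\top-\Theta$, whose velocity is $\dot Q=\Theta+\Theta^\top$. Since $\tr\Theta=0$ and $\Theta_{jj}=\langle Qe_j,\Theta e_j\rangle$, the vector $\vartheta=\diag\Theta$ satisfies
\begin{equation}\label{eq:theta}
\vartheta\perp\one,\qquad |\vartheta|^2\le\|\Theta\|^2\max_jQ_{jj}.
\end{equation}
In this metric $\G_m$ has Ricci curvature $n-3$. The unit sphere of $\R^d$ has Ricci curvature $d-2$.

On a compact connected manifold with Ricci curvature at least $\rho>0$ and normalized volume $\sigma$, Lipschitz functions $U$ and $H$ satisfy
\begin{align}
\operatorname{Var}_\sigma(H)&\le\rho^{-1}\int\|\nabla H\|^2\dd\sigma,\label{eq:G1}\\
|\operatorname{Cov}_\sigma(U,H)|&\le\rho^{-1}\operatorname{Lip}(U)\int\|\nabla H\|\dd\sigma,\label{eq:G2}\\
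\int_{-\infty}^\infty\mathcal U\big(\sigma(H>t)\big)\dd t&\le\rho^{-1/2}\int\|\nabla H\|\dd\sigma,\qquad \mathcal U(p)=\Phi'(\Phi^{-1}(p)).\label{eq:G3}
\end{align}
The first is the Poincar\'e inequality. The second follows from $\operatorname{Cov}_\sigma(U,H)=\int_0^\infty\int\langle\nabla e^{t\Delta}U,\nabla H\rangle\dd\sigma\dd t$ and $\|\nabla e^{t\Delta}U\|\le e^{-\rho t}\operatorname{Lip}(U)$, see \cite{BGL:2014}. The third is the isoperimetric inequality of \cite{BL:1996} combined with the coarea formula.

Set
\[
q=\diag Q-\tau\one,\qquad V=|q|^2,\qquad \beta_k(Q)=\sum_{j,l=1}^nQ_{jl}^k=\Big\|\sum_{j=1}^n(Qe_j)^{\otimes k}\Big\|^2 .
\]
Then $q\perp\one$ and $\langle\nabla V,\Theta\rangle=4\langle q,\vartheta\rangle$. As $|Y_j|^2=d-nq_j$, the centred kurtosis is
\[
B_n:=b_{2,d}-d(d+2)\frac{n-1}{n+1}=nV-\frac{2md}{n+1}.
\]
The following estimates are proved in Appendix \ref{app:local}.

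\begin{lemma}\label{lem:local}
\emph{(a)} If the entries of $\Xi$ are independent with arbitrary laws from $\F$, then $\max_{j,k}|Q_{jk}-\tau\delta_{jk}|\prec\eps^3$. Consequently,
\[
|q|\prec\eps,\qquad\|Q\circ Q\|\prec\eps^2,\qquad\beta_3(Q)\prec\eps,\qquad\beta_k(Q)\prec\eps^{2k-4}\quad(k\ge4).
\]
\emph{(b)} Under $H_0$ we have in addition $|Qq|\prec\eps^2$, $\|Q(Q\circ Q)\|\prec\eps^3$ and $\beta_3(Q)\prec\eps^2$.
\end{lemma}

\begin{theorem}\label{thm:null}
The following holds under $H_0$.

\emph{(a)} $B_n\cd N(0,8c^2)$, and $\E_0\|\nabla B_n\|^2=O(n)$.

\emph{(b)} If $a/d\to\gamma\in(0,\infty]$, then
\[
\frac{16a^2}n\Big(\frac a\pi\Big)^{d/2}e^{(d+1)/(2a)}\big(Z_{n,a}-\E_0Z_{n,a}\big)=\Big(7-\frac1{2\gamma}\Big)B_n+o_\PP(1).
\]
\end{theorem}

\begin{proof}
(a) We show that $B_n$ is an eigenfunction of the Laplacian with almost constant gradient norm, a criterion for normality due to Meckes \cite{M:2009}. For unit vectors $v$ and $p$ in the ranges of $Q$ and $P$, the geodesic with direction $vp^\top$ has $\ddot Q=2(pp^\top-vv^\top)$. Summing over orthonormal bases gives $\Delta Q=2(mP-dQ)$, so $\Delta q_j=-2(n-1)q_j$. Moreover, $\sum_j\|\nabla q_j\|^2=4\sum_jQ_{jj}P_{jj}=4(md/n-V)$. Hence
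\begin{equation}\label{eq:eigen}
\Delta B_n=-4(n+1)B_n,
\end{equation}
and in particular $\E_0B_n=0$. From $\nabla V=4Q\Diag(q)P$ we get
\begin{equation}\label{eq:gradV}
\tfrac1{16}\|\nabla V\|^2=\tau V+\sum_jq_j^3-\|Q\Diag(q)Q\|^2-\tfrac1n|Qq|^2 .
\end{equation}
The second and fourth terms are $O_\prec(\eps^5)$.

Let $W_1,W_2$ be independent standard $2\times2$ Wishart matrices with $m$ and $d$ degrees of freedom, and let $J_2$ be the upper left $2\times2$ block of $J$. By rotational invariance, the corresponding block of $nQ$ is distributed as
\[
nJ_2^{1/2}(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}J_2^{1/2},
\]
which differs from $W_1$ by a matrix bounded in every $L^p$. So $nm^{-1/2}(q_1,q_2,Q_{12})$ converges, with all moments, to a vector of independent centred normal variables with variances $2,2,1$. By exchangeability, $V/\tau\to2$ in $L^2$, and
\[
\E_0\|Q\Diag(q)Q\|^2=n\E_0q_1^2Q_{11}^2+n(n-1)\E_0q_1q_2Q_{12}^2=o(\eps^4).
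\]
Now (\ref{eq:gradV}) shows that $\|\nabla B_n\|^2/(4(n+1))\to8c^2$ in $L^1$. By (\ref{eq:eigen}) and integration by parts, $\E_0B_n^2\to8c^2$, and the characteristic function $\phi_n$ of $B_n$ satisfies $\phi_n'(t)+8c^2t\phi_n(t)\to0$ uniformly on compact sets. Since $\phi_n(0)=1$, it converges to $\exp(-4c^2t^2)$.

(b) Put $\lambda=n/(4a)$, so that $\lambda\to1/(4\gamma)$, and let $u_{jk}=q_j+q_k-2Q_{jk}$. For $j\neq k$ we have $Y_j^\top Y_k=-1-nQ_{jk}$ and $|Y_j-Y_k|^2=2(d+1)-nu_{jk}$. The diagonal terms of (\ref{eq:Z}) have a constant sum. Write $\sum'$ for summation over $j\ne k$, and $\equiv$ for equality up to an additive nonrandom term. The left hand side in (b) is the centred version of
\[
T=\lambda^{-2}\sum\nolimits'(c_0+c_1u_{jk}-nQ_{jk})e^{\lambda u_{jk}},
\]
where
\[
c_0=-1+\frac d{2a}-\frac{(2a+1)(d+1)}{2a^2}=-1-2\lambda+o(1),\qquad c_1=\lambda\Big(2+\frac1a\Big).
\]
The relations $Q\one=0$, $Q^2=Q$ and $q\perp\one$ give $\sum'u_{jk}\equiv\sum'Q_{jk}\equiv\sum'Q_{jk}u_{jk}\equiv0$ and
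\[
\sum\nolimits'u_{jk}^2\equiv2nV,\qquad\sum\nolimits'Q_{jk}u_{jk}^2\equiv-8V+2|Qq|^2+4\beta_3(Q).
\]
Let $r(x)=e^x-1-x-x^2/2$. Since $\sum'|u_{jk}|^3\prec\eps$, we obtain
\[
T\equiv\Big(c_0+\frac{2c_1}\lambda+4\Big)nV-nU+O_\prec(\eps),\qquad U=|Qq|^2+2\beta_3(Q)+\lambda^{-2}\sum\nolimits'Q_{jk}r(\lambda u_{jk}).
\]
The coefficient of $nV$ tends to $7-1/(2\gamma)$. By (\ref{eq:theta}) and Lemma \ref{lem:local}, the derivatives of the three parts of $U$ in a unit direction $\Theta$ are
\[
2\langle Qq,\Theta q\rangle+4\langle Qq,\vartheta\rangle\prec\eps^3,\qquad12\langle Q(Q\circ Q),\Theta\rangle\prec\eps^3,\qquad O_\prec\Big(\eps^9\sum\nolimits'(|\Theta_{jk}|+|\vartheta_j|)\Big)\prec\eps^4,
\]
simultaneously for all such $\Theta$. By (\ref{eq:G1}), $\operatorname{Var}(nU)\prec n\eps^6=\eps^2$, and (b) follows.
\end{proof}

\section{Contiguous alternatives}\label{sec:cont}
Under (\ref{eq:alt}), the law of $Q$ has a density $f$ with respect to $\sigma$, and the most powerful invariant test rejects for large values of $f$. We show that this law is contiguous to $\sigma$, although the $F_i$ need not approach the normal law.

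The first lemma allows us to assume that each $F_i$ has a normal component. It is proved in Appendix \ref{app:reduce}.

\begin{lemma}\label{lem:reduce}
There are $s\in(0,1)$ and a finite set $\mathcal S\subset\R$, depending only on $\F$, with the following property. Each $F\in\F$ has the same first eight moments as a law $\widetilde F=F^\circ*N(0,s)$, where $F^\circ$ is supported on $\mathcal S$. If every $F_i$ is replaced by $\widetilde F_i$, the law of $Q$ changes by $O(\eps)$ in total variation.
\end{lemma}

The second lemma is the core of the paper. It says that $f$ almost solves the differential equation $\nabla f=f\nabla\Lambda$, where
\[
\Lambda=\frac1{8n}\sum_{i=1}^d\kappa_4(F_i)\,B_n .
\]

\begin{lemma}\label{lem:score}
If all $F_i$ are of the form $\widetilde F$, then $f$ is smooth, and
\[
\frac1{\sqrt n}\int\|\nabla f\|\dd\sigma=O(1),\qquad\frac1{\sqrt n}\int\|\nabla f-f\nabla\Lambda\|\dd\sigma\prec n^{-1/8}.
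\]
\end{lemma}

The proof is given in Appendix \ref{app:score}. We write $\nabla f$ as a sum of contributions of the $d$ columns and expand each of them, conditionally on the other columns. The error is bounded by a small multiple of the same gradient in the model with one column deleted. This yields a contracting recursion, which a crude polynomial bound suffices to start.

\begin{theorem}\label{thm:lan}
Assume (\ref{eq:alt}) and $m/\sqrt d\to c\in(0,\infty)$. Then, under $H_0$,
\[
\log f(Q)=\frac\kappa8B_n-\frac{\kappa^2c^2}{16}+o_\PP(1).
\]
The laws of $Q$ under $H_0$ and under (\ref{eq:alt}) are mutually contiguous, and $B_n\cd N(\kappa c^2,8c^2)$ under (\ref{eq:alt}).
\end{theorem}

\begin{proof}
The expansion is not affected if $f$ is changed by $o(1)$ in $L^1(\sigma)$. By Lemma \ref{lem:reduce} we may therefore assume that Lemma \ref{lem:score} applies. Put $\theta^2=\kappa^2c^2/8$. Theorem \ref{thm:null} gives $\Lambda\cd N(0,\theta^2)$ under $\sigma$ and $\int\|\nabla\Lambda\|^2\dd\sigma=O(n)$.

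Let $v=fe^{-\Lambda}$. For $L>1$ put
\[
H=\frac v{1+v}\,\min\{1,(\Lambda+L)_+\}.
\]
Then
\[
\|\nabla H\|\le e^L\|\nabla f-f\nabla\Lambda\|+\|\nabla\Lambda\|\,1\{\Lambda\le1-L\}.
\]
The function $\mathcal U$ is concave, so $\mathcal U(p)\ge\sqrt{2/\pi}\min(p,1-p)$. Hence (\ref{eq:G3}), Lemma \ref{lem:score} and the Cauchy--Schwarz inequality yield
\[
\limsup\int|H-\operatorname{med}H|\dd\sigma\le C\limsup\sigma(\Lambda\le1-L)^{1/2},
\]
with $C$ independent of $L$. Letting $L\to\infty$, we see that $v/(1+v)$ differs from its mean by $o_\PP(1)$. Moreover, $v$ is tight under $\sigma$, since $f$ and $\Lambda$ are. So every subsequence has a further subsequence along which $v$ tends in probability to a constant $v_0\in[0,\infty)$.

To identify $v_0$, apply (\ref{eq:G3}) to $f$. We have $\sigma(f>t)\le1/L$ for $t\ge L$, and $\mathcal U(p)/p$ increases to infinity as $p\downarrow0$. The first bound of Lemma \ref{lem:score} thus gives
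\[
\int(f-L)_+\dd\sigma=\int_L^\infty\sigma(f>t)\dd t\le\frac C{L\,\mathcal U(1/L)}\longrightarrow0\qquad(L\to\infty),
\]
uniformly in $n$. So the densities $f=ve^\Lambda$ are uniformly integrable, and $\int f\dd\sigma=1$ forces $v_0=e^{-\theta^2/2}$. This proves the expansion. The other assertions follow from Le Cam's first and third lemma, see \cite{V:1998}, chapter 6.
\end{proof}

\section{Consistency and optimal power}\label{sec:power}
Fix $\alpha\in(0,1)$. Let $\Pi_{n,d}$ be the supremum of the power against (\ref{eq:alt}) over all affine invariant, possibly randomized, tests of level $\alpha$.

\begin{theorem}\label{thm:env}
Assume (\ref{eq:alt}) and $(n-d)/\sqrt d\to c\in[0,\infty]$, where $\kappa\ne0$ if $c=\infty$. Then
\[
\Pi_{n,d}\to\Phi\Big(\frac{|\kappa|c}{\sqrt8}-z_\alpha\Big)\qquad\text{and}\qquad d_{TV}(\PP^Q,\sigma)\to2\Phi\Big(\frac{|\kappa|c}{\sqrt{32}}\Big)-1.
\]
In particular, for $\kappa\neq0$, we have $\Pi_{n,d}\to1$ if and only if $(n-d)/\sqrt d\to\infty$, and $\Pi_{n,d}\to\alpha$ if and only if $(n-d)/\sqrt d\to0$.
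\end{theorem}

\begin{proof}
Let $0<c<\infty$ and $\theta=|\kappa|c/\sqrt8$. By Theorem \ref{thm:lan}, the likelihood ratio converges in law under $H_0$ to that of $N(\theta,1)$ against $N(0,1)$, and it is uniformly integrable. The first limit follows from the Neyman--Pearson lemma, and the second from $d_{TV}=\int(1-f)_+\dd\sigma$.

An affine invariant function of a subsample is an affine invariant function of the sample. For fixed $d$, both $\Pi_{n,d}$ and the total variation distance are therefore nondecreasing in $n$. Comparison with the sample sizes $d+\lceil c'\sqrt d\rceil$, where $c'\downarrow0$ or $c'\uparrow\infty$, settles the cases $c=0$ and $c=\infty$. The last statement follows by passing to subsequences.
\end{proof}

The null distribution of $Z_{n,a}$ is free of unknown parameters, so exact critical values are available. We call the resulting test of level $\alpha$ the zero bias test.

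\begin{theorem}\label{thm:opt}
Assume (\ref{eq:alt}), $(n-d)/\sqrt d\to c\in(0,\infty)$ and $a/d\to\gamma\in(0,\infty]$, where $\gamma\ne1/14$. Then the power of the zero bias test converges to
\[
\Phi\Big(\operatorname{sgn}\Big(\gamma-\frac1{14}\Big)\frac{\kappa c}{\sqrt8}-z_\alpha\Big).
\]
Among affine invariant tests, it is thus asymptotically most powerful against every alternative (\ref{eq:alt}) with $\kappa>0$ if $\gamma>1/14$, and against every such alternative with $\kappa<0$ if $\gamma<1/14$.
\end{theorem}

\begin{proof}
By contiguity, the expansion in Theorem \ref{thm:null}(b) remains valid under (\ref{eq:alt}). The factor $7-1/(2\gamma)$ has the sign of $\gamma-1/14$. The claim follows from the two limit laws of $B_n$ and from Theorem \ref{thm:env}.
\end{proof}

The one-sided tests based on $b_{2,d}$ are optimal for the same reason. At level $0.05$, a limiting power of $0.9$ requires $n-d\approx8.28\sqrt d/|\kappa|$. This is about $1.4\sqrt d$ for exponential components and $6.9\sqrt d$ for uniform ones.

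On the wrong side of $d/14$, the zero bias test has limiting power below $\alpha$. Table 3 of \cite{E:2021} shows a similar effect for $d=1$, where the rejection rate under the uniform law falls below the level for large $a$. For $d=1$ the rescaled statistic tends to squared sample skewness as $a\to\infty$, see \cite{E:2021}. In the present regime it reacts to kurtosis alone, however fast $a$ grows.

\section{Conclusions}\label{sec:conc}
Against independent components with nonzero mean excess kurtosis, affine invariant tests of normality pass from no power to full power in the range $n=d+c\sqrt d$. In this range, all the information in the scaled residuals is asymptotically contained in Mardia's kurtosis, and the suitably tuned zero bias test extracts it.

Several questions remain. If $\kappa=0$, we have shown that $n=d+O(\sqrt d)$ observations are not enough, but we have not located the threshold. For $c=\infty$, our proof of consistency discards observations, and it does not describe $Z_{n,a}$ on the full sample. The tuning parameters $a=o(d)$ and $a\sim d/14$ are not covered, nor are components with only finitely many moments. Finally, the bound (\ref{eq:env}) concerns affine invariant tests and says nothing about other procedures.

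\appendix
\section{Proofs}
The constants defining $\F$ are arbitrary. We enlarge $\F$ when needed, so that it contains $N(0,1)$ and the laws $\widetilde F$.

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
\begin{proof}
Let $\xi,\xi'$ be independent vectors with independent standardized entries, whose moments of each order are uniformly bounded. For nonrandom $v$ and $M$ we use the standard bounds
\[
v^\top\xi\prec|v|,\qquad\xi^\top M\xi-\tr M\prec\|M\|,\qquad\xi^\top M\xi'\prec\|M\|,
\]
see \cite{EY:2017}, chapter 7.

(a) Delete two rows $j\ne k$ from $\Xi$. Let $\bar\xi$ be the mean of the remaining rows, and let $M$ be the inverse of $\sum_{l\ne j,k}(\xi_l-\bar\xi)(\xi_l-\bar\xi)^\top$. By the Schur complement formula, a principal $2\times2$ submatrix of $M$ is the inverse Gram matrix of the two corresponding columns, after these have been projected onto the orthogonal complement of the constant vector and the other $d-2$ columns. This projection has rank $m$ and is independent of the two columns, so the Gram matrix is $mI_2+O_\prec(\sqrt m)$. Hence $M_{ii'}=\delta_{ii'}/m+O_\prec(m^{-3/2})$, and
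\[
\tr M=d/m+O_\prec(nm^{-3/2}),\qquad\|M\|\prec nm^{-3/2}.
\]
By the Woodbury formula, the principal submatrix of $Q$ with indices $j,k$ is the inverse of
\[
\Big(\delta_{ll'}+\frac1{n-2}+(\xi_l-\bar\xi)^\top M(\xi_{l'}-\bar\xi)\Big)_{l,l'\in\{j,k\}} .
\]
Since $|\bar\xi|\prec1$, this matrix is $\tau^{-1}(I_2+O_\prec(m^{-1/2}))$. As $\tau m^{-1/2}\asymp\eps^3$, the entrywise bound follows. The other bounds are obtained by summation, for instance $\beta_k\prec n\eps^{2k}+n^2\eps^{3k}$.

(b) Let $Q'$ be a uniformly distributed projection of rank $m+1$ in $\R^n$, and put $u=Q'\one/|Q'\one|$. By invariance, $Q=Q'-uu^\top$ has law $\sigma$. The direction of $Ju$ is uniform in $\one^\perp$, so $\max_j|u_j|\prec\eps^2$. Thus $|u\circ u|\prec\eps^2$, $\max_jQ'_{jj}\prec\eps^2$ and
\[
\|Q'\circ Q'-Q\circ Q\|=\|(uu^\top)\circ(Q+Q')\|\prec\eps^4\sqrt m\prec\eps^3.
\]
Let $W$ be the vector $\diag Q'-\tau\one=q+u\circ u$ or the matrix $Q'\circ Q'$. Let $E$ be an independent diagonal matrix of random signs. Replacing $Q'$ by $EQ'E$ changes neither the law of $Q'$ nor the value of $W$. Hoeffding's inequality, applied to each entry of $Q'EW$, therefore gives
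\[
\|Q'W\|^2\prec\sum_jQ'_{jj}|W^\top e_j|^2\prec\eps^2\|W\|^2 .
\]
Since $\|QW\|\le\|Q'W\|$, the first two claims follow from (a). Finally, $\beta_3(Q)=\langle Q,Q(Q\circ Q)\rangle\prec\sqrt m\,\eps^3\prec\eps^2$.
\end{proof}

In the next two proofs we single out a column $x_i$. We write $R\in\G_{m+1}$ for the projection onto the orthogonal complement of $\one$ and the other columns, and $r_j=Re_j$. Then $R$ is independent of $x_i$, Lemma \ref{lem:local}(a) applies to it, and
\begin{equation}\label{eq:cavity}
Q=R-ww^\top,\qquad\text{where }w=z/|z|\text{ and }z=Rx_i .
\end{equation}

\subsection{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
We combine the moment matching and replacement technique of random matrix theory, see \cite{EY:2017}, with the splitting of a density used in \cite{BC:2016}.

\begin{proof}
The vectors of the first eight moments of probability laws form the convex hull $\mathcal K$ of the curve $\{(x,\ldots,x^8):x\in\R\}$. For $F\in\F$, the interval on which the density is at least $\delta_0$ lies in a fixed bounded set. On this interval we may add to the density any small polynomial of degree at most eight with integral zero. So $\mathcal K$ contains a ball of fixed radius around the moment vector of $F$. Now lower the second cumulant of $F$ by a small $s>0$ and keep the other seven. The resulting moment vectors lie in a fixed compact subset of the interior of $\mathcal K$, hence in the convex hull of finitely many points of the curve. This gives $\mathcal S$ and $F^\circ$.

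We replace the $nd\le\eps^{-8}$ entries of $\Xi$ one at a time. It suffices to show that each step changes the probability of any event $\{Q\in\mathcal B\}$ by $O(\eps^9)$. Consider the entry $j$ of column $i$. Condition on $R$, and assume the overwhelming event $\max_lR_{ll}\le2\tau$.

Fix a smooth even function $\omega$ supported in $(-\delta_0/2,\delta_0/2)$ with $\int\omega^2=1$, and put $p=\delta_0/\max\omega^2$. The entries $l\neq j$ of the column can be represented as $\iota_l\zeta_l+\upsilon_l$. Here $\zeta_l$ has density $\omega^2$, $\iota_l$ is a Bernoulli variable with mean $p$, and all the variables $\zeta_l$ and pairs $(\iota_l,\upsilon_l)$ are independent. Put
\[
W=\sum_{l\ne j}\iota_lr_lr_l^\top,\qquad\text{so that}\qquad\E W=p(R-r_jr_j^\top)\ge\frac p2R .
\]
We use the matrix Chernoff inequality \cite{T:2012}. If a sum of independent positive semidefinite $k\times k$ matrices of operator norm at most $L$ has expectation at least $\nu I$, then it is at least $\nu I/2$ outside an event of probability $ke^{-\nu/(8L)}$. On the range of $R$, with $L=2\tau$, this shows that $\{W\ge pR/4\}$ is overwhelming.

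Condition on the pairs $(\iota_l,\upsilon_l)$, and assume this event. With $W^+$ the pseudoinverse, the numbers $v_l=\iota_lr_l^\top W^+r_j$, $l\ne j$, satisfy
\[
\sum_{l\ne j}\iota_lv_lr_l=r_j,\qquad|v|^2=r_j^\top W^+r_j=O(\eps^2).
\]
So adding $t$ to the entry $j$ has the same effect on $z$ as adding $tv$ to $\zeta=(\zeta_l)_{l\ne j}$. Let $H(t)$ be the conditional probability of $\{Q\in\mathcal B\}$ when that entry equals $t$, and put $\Psi(\zeta)=\prod_l\omega(\zeta_l)$. Then
\[
|H^{(9)}(t)|\le\|\partial_v^9(\Psi^2)\|_{L^1}\le\sum_{k=0}^9\binom9k\|\partial_v^k\Psi\|_{L^2}\|\partial_v^{9-k}\Psi\|_{L^2}.
\]
By Plancherel's theorem, $\|\partial_v^k\Psi\|_{L^2}^2=\E\langle v,\hat\zeta\rangle^{2k}$, where the $\hat\zeta_l$ are iid.\ with density proportional to $|\hat\omega|^2$. They are symmetric and have moments of all orders, so this expectation is $O(|v|^{2k})$. Hence $\sup|H^{(9)}|=O(\eps^9)$. As eight moments agree, Taylor's formula completes the proof.
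\end{proof}

\subsection{Proof of Lemma \ref{lem:score}}\label{app:score}
\begin{proof}
Write $x_i=\eta_i+\sqrt s\,g_i$, where $\eta_i$ has iid.\ entries with law $F_i^\circ$ and $g_i$ is standard normal. Let $\ell$ be the density of $\Xi$ with respect to the law of a matrix $\Xi_0$ with iid.\ $N(0,s)$ entries. It is a finite linear combination of exponentials of linear functions. For rotations $O$ fixing $\one$, the value $f(OQ_0O^\top)$ is the conditional expectation of $\ell(O\Xi_0)$ given $Q(\Xi_0)=Q_0$. Since $\|\Xi_0\|$ is independent of $Q(\Xi_0)$, we may differentiate under the expectation, and $f$ is smooth.

Let $f_i$ be the density of $R$ on $\G_{m+1}$, which is the analogue of $f$ for the model without column $i$. Put
\[
\I=\frac1{\sqrt n}\int\|\nabla f\|\dd\sigma,\qquad\M=1+\max_i\frac1{\sqrt n}\int\|\nabla f_i\|\dd\sigma .
\]
We write $\PP_i$ and $\E_i$ for the model in which $x_i$ is replaced by a standard normal vector. Throughout, $g$ is an independent standard normal vector in $\R^n$, and $\beta_k$ stands for $\beta_k(R)$.

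\medskip\noindent\emph{Step 1: an Edgeworth expansion for one column.}
In this step all expectations are conditional on $R$, and we drop the index $i$ from $\eta_i$. For a polynomial $p$ on $\R^n$, let $\wick p(z)=\E\,p(z+\mathrm iRg)$ be its Wick ordering with respect to $N(0,R)$, and let $|p|_R$ be the norm of $\wick p$ in $L^2(N(0,R))$. All degrees below are bounded by an absolute constant.

We recall some standard facts, see \cite{J:1997}, chapters 3 and 5. Wick ordering commutes with differentiation, and $\wick{z_jp}=z_j\wick p-\partial_{r_j}\wick p$. Homogeneous polynomials of different degrees have orthogonal Wick orderings. If $p$ is homogeneous of degree $k$, then $|p|_R^2$ is $k!$ times the squared norm of the symmetric tensor that represents $p$ on the range of $R$. With $\pi_k(z)=\sum_jz_j^k$, it follows that
\begin{equation}\label{eq:wick}
|p_1p_2|_R\le C|p_1|_R|p_2|_R,\qquad|z_j|_R^2=R_{jj}\prec\eps^2,\qquad|\pi_k|_R^2=k!\,\beta_k\prec\eps\quad(k\ge3).
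\end{equation}
By hypercontractivity, $\wick p(z)\prec|p|_R$ under $\PP_i$.

Let $\psi:\G_m\to[-1,1]$ be measurable, and let $\chi(y)$ be the expectation of $\psi(Q)$ when $x_i=y+\sqrt s\,g$. By (\ref{eq:cavity}), $Q$ depends on $x_i$ only through $Rx_i$. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\sup_y|p(\partial)\chi(y)|\le C|p|_R,\qquad\E\,p(\partial)\chi(\sqrt{1-s}\,g)=\E_i[\psi(Q)\,\wick p(z)].
\end{equation}

Let $\kappa_k$ be the cumulants of $F_i^\circ$. Then $\kappa_2=1-s$ and $\kappa_4=\kappa_4(F_i)$. For $\zeta\sim F_i^\circ$ and smooth $H$ with bounded derivatives, the cumulant expansion \cite{B:1986} states that
\begin{equation}\label{eq:cum}
\E\,\zeta H(\zeta)=\sum_{k=1}^{30}\frac{\kappa_{k+1}}{k!}\E H^{(k)}(\zeta)+O(\sup|H^{(31)}|).
\end{equation}
The terms with $k\ge2$ measure how far $\zeta$ is from being a fixed point of the zero bias transform. Put
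\[
K(x)=\sum_{k=3}^{31}\frac{\kappa_k}{k!}x^k,\qquad K_u(z)=\sum_{j=1}^nK(\sqrt u\,z_j),\qquad\mathrm e(x)=\sum_{k=0}^{30}\frac{x^k}{k!},
\]
and $\eta(u)=\sqrt u\,\eta+\sqrt{(1-u)(1-s)}\,g$ for $0\le u\le1$. Applying (\ref{eq:cum}) in each coordinate, we get for smooth $H$ on $\R^n$ with bounded derivatives
\[
\frac{\mathrm d}{\mathrm du}\E H(\eta(u))=\E\,\dot K_u(\partial)H(\eta(u))+O\Big(\sum_j\sup|\partial_j^{32}H|\Big),
\]
where $\dot K_u=\partial K_u/\partial u$. If $|p|_R\prec1$, it follows that
\[
\frac{\mathrm d}{\mathrm du}\E\,\big[p\,\mathrm e(K_1-K_u)\big](\partial)\chi(\eta(u))=\E\,\Big[p\,\dot K_u\frac{(K_1-K_u)^{30}}{30!}\Big](\partial)\chi(\eta(u))+O_\prec(n\eps^{32}).
\]
By (\ref{eq:wick}) and (\ref{eq:ibp}), the right hand side is $O_\prec(\eps^{15})$, uniformly in $u$ and $\psi$. Integration over $u$ yields
\begin{equation}\label{eq:edge}
\E\,p(\partial)\chi(\eta)=\E_i\big[\psi(Q)\,\wick{p\,\mathrm e(K_1)}(z)\big]+O_\prec(\eps^{15}).
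\end{equation}
Take $p=1$, note that $|\mathrm e(K_1)-1|_R\prec\eps^{1/2}$, and average over $R$. This gives
\begin{equation}\label{eq:tv}
d_{TV}(\PP^Q,\PP_i^Q)\prec\eps^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: a formula for the gradient.}
Let $\Omega$ be antisymmetric with $\Omega\one=0$ and $\|\Omega\|=1$. Let $L_\Omega f(Q)$ be the derivative of $f(e^{t\Omega}Qe^{-t\Omega})$ at $t=0$. Multiplying all columns by $e^{t\Omega}$ turns $Q$ into $e^{t\Omega}Qe^{-t\Omega}$, and it leaves the law of the $g_i$ unchanged. Differentiating the expectation of $\psi$ at $t=0$, we find
\begin{equation}\label{eq:rot}
-\int\psi\,L_\Omega f\dd\sigma=\sum_{i=1}^d\E\langle\Omega\eta_i,\nabla\chi(\eta_i)\rangle,
\end{equation}
where $\chi$ refers to the $i$th column. Since $|\nabla\chi|\le s^{-1/2}$, this is $O(n^{3/2})$. The space of the matrices $\Omega$ has dimension at most $n^2$. Summation over an orthonormal basis gives the crude bound
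\begin{equation}\label{eq:crude}
\I=O(n^3).
\end{equation}

Next apply (\ref{eq:cum}) to the coordinates of $\eta_i$ in (\ref{eq:rot}). The terms with $k=1$ cancel, because $\Omega$ is antisymmetric. The $i$th summand becomes
\[
\sum_{j,l}\Omega_{jl}\,\E\,\partial_jK'(\partial_l)\chi(\eta_i)+O_\prec(n\eps^{32}).
\]
Define a vector $\Gamma$ and a matrix $G$, both depending on $i$, by
\[
\Gamma_l=\wick{K'(z_l)\,\mathrm e(K_1(z))},\qquad G_{jl}=\partial_{r_j}\Gamma_l .
\]
By (\ref{eq:edge}), the $i$th summand equals $\E_i[\psi(Q)(z^\top\Omega\Gamma-\langle\Omega,G\rangle)]+O_\prec(n\eps^{15})$.

Let $\Theta=\Theta(Q)$ be any measurable tangent field with $\|\Theta\|\le1$. Expand $\Theta^\top-\Theta$ in the orthonormal basis above, and use the coefficients, divided by $\sqrt2$, as functions $\psi$. Since $z^\top\Theta=0$ and $n^3\eps^{15}=\eps^3$, we arrive at
\begin{equation}\label{eq:grad}
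\int\langle\nabla f,\Theta\rangle\dd\sigma=\sum_{i=1}^d\Big(\E_i\big[-\langle\Theta z,\Gamma\rangle+\langle\Theta^\top,G\rangle-\langle\Theta,G\rangle\big]+O_\prec(\eps^3)\Big).
\end{equation}
This estimate and all that follow are uniform in $\Theta$.

\medskip\noindent\emph{Step 3: comparison with the uniform law.}
Let $U$ be a function on $\G_{m+1}$ that is bounded by a power of $n$. Suppose that it is $L$-Lipschitz on a set that is overwhelming under both $\sigma$ and $f_i\sigma$, where $L\ge1/n$. Extend it from this set to a Lipschitz function with the same constant and the same bound. Applying (\ref{eq:G1}) to the extension, and (\ref{eq:G2}) to its absolute deviation from the $\sigma$-mean, we get
\begin{equation}\label{eq:transfer}
\E\Big|U(R)-\int U\dd\sigma\Big|\le CL\eps^2\M .
\end{equation}
We use the sets on which $\max_{j,k}|R_{jk}-\tau\delta_{jk}|\le n^\delta\eps^3$, with $\delta>0$ arbitrarily small. Put $q_R=J\diag R$. For $R$ and $R'$ in such a set,
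\begin{align*}
|Rq_R-R'q_{R'}|&\le(|q_R|+1)\,\|R-R'\|,\\
\|R(R\circ R)-R'(R'\circ R')\|&\le\big(\|R\circ R\|+\max_{j,k}|R_{jk}+R'_{jk}|\big)\|R-R'\|,\\
|\beta_3(R)-\beta_3(R')|&\le\tfrac32\big(\|R\circ R\|+\|R'\circ R'\|\big)\|R-R'\|.
\end{align*}
Up to factors $n^{O(\delta)}$, the Lipschitz constants are $1$, $\eps^2$ and $\eps^2$. Put $b=|\beta_3-\int\beta_3\dd\sigma|$. Then (\ref{eq:transfer}) and Lemma \ref{lem:local}(b) give
\begin{equation}\label{eq:R}
\E|Rq_R|\prec\eps^2\M,\qquad\E\|R(R\circ R)\|\prec\eps^3\M,\qquad\beta_3\prec\eps^2+b,\qquad\E b\prec\eps^4\M .
\end{equation}
Under $\PP_i$ we have $\max_j|z_j|\prec\eps$, and $\{m/2\le|z|^2\le2m\}$ is overwhelming. So $|w\circ w|\le\max_j|w_j|\prec\eps^2$. Since $q=q_R-J(w\circ w)$ and $|Qq|\le|Rq|$, we also obtain
\begin{equation}\label{eq:Qq}
\E_i|Qq|\prec\eps^2\M .
\end{equation}

We next claim that every matrix $N=N(Q)$ with $n$ columns and $\|N\|\le1$ satisfies
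\begin{equation}\label{eq:w}
\E_i|Nw|\prec\eps^2\M,\qquad\E_i|NJ(w\circ w)|\prec\eps^4\M .
\end{equation}
Consider the law under which $Q\sim\sigma$ and, given $Q$, the vector $w$ is uniform on the unit sphere of the range of $P$. By uniqueness of the invariant measure, the law of $(Q,w)$ under $\PP_i$ has density $f_i(Q+ww^\top)$ with respect to it. For fixed $Q$, the map $w\mapsto Q+ww^\top$ preserves the length of tangent vectors. We apply (\ref{eq:G2}) on each sphere and integrate over $Q$. If $U(Q,w)$ is $L$-Lipschitz in $w$ and has spherical mean $\overline U(Q)$, this gives
\begin{equation}\label{eq:sphere}
\E_iU(Q,w)\le\E_i\overline U(Q)+CL\eps^2\M .
\end{equation}
For $U=|Nw|$ we can take $L=1$, and $\overline U\le d^{-1/2}$. This proves the first claim.

The vector $NJ(w\circ w)$ has spherical mean $-Nq/d$, of norm $O_\prec(\eps^5)$. By (\ref{eq:G1}), the spherical variances of its coordinates add up to at most $4/(d(d-2))$. So the spherical mean of its norm is $O_\prec(\eps^4)$. Replace each $w_j^2$ by $\min(w_j^2,n^{2\delta}\eps^4)$. This changes nothing on an event that is overwhelming under $\PP_i$ and on each sphere, and it makes the norm Lipschitz with $L=2n^\delta\eps^2$. The second claim now follows from (\ref{eq:sphere}).

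\medskip\noindent\emph{Step 4: the terms in (\ref{eq:grad}).}
The substitution $z\to-z$ preserves $\PP_i$ and $Q$, so we may replace $\Gamma$ by its odd part. This part is a linear combination, with bounded coefficients, of boundedly many vectors
\[
\big(\wick{z_l^k\pi_{k_1}\cdots\pi_{k_r}}\big)_{l\le n},\qquad k\ge2,\quad r\ge0,\quad k_\nu\ge3,\quad k+k_1+\cdots+k_r\text{ odd}.
\]
Let $\Gamma'$ be one of them, and let $G'$ be the corresponding matrix. Given $R$, the mean of $\|G'\|^2$ is the degree times the mean of $|\Gamma'|^2$. Also $\sum_j|\sum_lR_{jl}z_l^k|_R^2=k!\,\beta_{k+1}$. By (\ref{eq:wick}) and hypercontractivity,
\begin{equation}\label{eq:terms}
\|G'\|^2\prec\eps^{2k-4}\beta_{k_1}\cdots\beta_{k_r},\qquad|R\Gamma'|^2\prec\beta_{k+1}\beta_{k_1}\cdots\beta_{k_r}.
\end{equation}
The numbers $k+1,k_1,\ldots,k_r$ have an even sum, so one of them is at least $4$ or two of them equal $3$. By Lemma \ref{lem:local}(a) and (\ref{eq:R}), it follows that $|R\Gamma|\prec\eps^2+\beta_3\prec\eps^2+b$. Since $k=2$ forces $r\ge1$, we also have $\|G\|\prec\eps^{1/2}$.

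Now $\Theta=R\Theta$, $G=RG$ and $R\Theta^\top=w(\Theta w)^\top$. The first two terms in (\ref{eq:grad}) therefore satisfy
\[
|\langle\Theta z,\Gamma\rangle|+|\langle\Theta^\top,G\rangle|\le\big(|z||R\Gamma|+\|G\|\big)|\Theta w|\prec\eps^{1/2}|\Theta w|+\eps^{-1}b .
\]
By (\ref{eq:R}) and (\ref{eq:w}), their expectation is $O_\prec(\eps^{5/2}\M)$.

For the third term we set aside the two vectors $(\wick{z_l^3})_l$ and $(\wick{z_l^2\pi_3})_l$. For all others, (\ref{eq:terms}) and the parity condition give the following bounds on $\|G'\|^2$.
\begin{itemize}
\item If $k\ge5$, the bound is $\eps^6$. If $k=4$, then $r\ge1$, and the bound is $\eps^5$.
\item If $k=3$, then some $k_\nu\ge4$, or two $k_\nu$ equal $3$. The bound is $\eps^6+\eps^2\beta_3^2$.
\item If $k=2$, then some $k_\nu\ge5$, or both $3$ and $4$ occur, or three $k_\nu$ equal $3$. The bound is $\eps^5+\beta_3^3$.
\end{itemize}
In all these cases $\|G'\|\prec\eps^{5/2}+\eps^{1/2}\beta_3$, whose expectation is $O_\prec(\eps^{5/2}\M)$.

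To treat the two remaining vectors, put
\[
h=z\circ z-\diag R,\qquad y=(|z|^2-1)J(w\circ w),\qquad\text{so that}\qquad Jh=y-q .
\]
For $N$ as in (\ref{eq:w}), we have
\begin{equation}\label{eq:zy}
\E_i|Nz|\prec\eps\M,\qquad\E_i|Ny|\prec\eps^2\M .
\end{equation}
Recall from (\ref{eq:theta}) that $\vartheta=\diag\Theta$ is orthogonal to $\one$ and that $|\vartheta|\prec\eps$.

The vector $(\wick{z_l^3})_l$ has the coefficient $\kappa_4/6$ in $\Gamma$, and for it $G'_{jl}=3R_{jl}h_l$. Its contribution to $-\langle\Theta,G\rangle$ is
\begin{equation}\label{eq:main}
-\frac{\kappa_4}2\langle\vartheta,h\rangle=\frac{\kappa_4}8\langle\nabla V,\Theta\rangle-\frac{\kappa_4}2\langle\vartheta,y\rangle ,
\end{equation}
and $\E_i|\langle\vartheta,y\rangle|\prec\eps^3\M$ by (\ref{eq:zy}).

For the vector $(\wick{z_l^2\pi_3})_l$ we use the identities
\[
\wick{z_l\pi_3}=z_l\wick{\pi_3}-3(Rh)_l,\qquad\wick{z_j^2z_l^2}=h_jh_l-4R_{jl}z_jz_l+2R_{jl}^2 .
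\]
They give
\begin{align*}
\langle\Theta,G'\rangle&=2\sum_l\Theta_{ll}\,\wick{z_l\pi_3}+3\sum_{j,l}\Theta_{jl}\,\wick{z_j^2z_l^2}\\
&=2\,\wick{\pi_3}\langle\vartheta,z\rangle-6\langle\vartheta,Rh\rangle+3h^\top\Theta h-12z^\top(\Theta\circ R)z+6\langle\Theta,R\circ R\rangle .
\end{align*}
Given $R$, the second moments of $\wick{\pi_3}$ and $|Rh|$ are $6\beta_3$ and $2\beta_3$, so both variables are $O_\prec(\eps^{1/2})$. We bound the five terms in $L^1(\PP_i)$, using (\ref{eq:R}), (\ref{eq:Qq}), (\ref{eq:w}) and (\ref{eq:zy}).
\begin{enumerate}
\item Since $\E_i|\langle\vartheta,z\rangle|\prec\eps^2\M$, the first term is $O_\prec(\eps^{5/2}\M)$.
\item We have $\langle\vartheta,Rh\rangle=\langle Q\vartheta,y\rangle-\langle\vartheta,Qq\rangle+\langle\vartheta,w\rangle\langle w,Rh\rangle$. Each summand is $O_\prec(\eps^3\M)$.
\item We have $h^\top\Theta h=\langle Rh,\Theta y\rangle-\langle y,\Theta q\rangle+\langle Qq,\Theta q\rangle$. The first summand is $O_\prec(\eps^{5/2}\M)$. The other two are $O_\prec(\eps^3\M)$, because $|\Theta q|\le|q|\prec\eps$.
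\item We have $z^\top(\Theta\circ R)z=z^\top(\Theta\circ Q)z+|z|^2\langle w\circ w,\Theta J(w\circ w)\rangle$. Here
\[
\|\Theta\circ Q\|\le|\vartheta|\max_jQ_{jj}+\max_{j\ne l}|Q_{jl}|\prec\eps^3\qquad\text{and}\qquad|z|^2|w\circ w|\prec1 .
\]
So the two summands are $O_\prec(\eps^3\M)$ and $O_\prec(\eps^4\M)$.
\item Finally, $|\langle\Theta,R\circ R\rangle|\le\|R(R\circ R)\|$, which is $O_\prec(\eps^3\M)$.
\end{enumerate}

\medskip\noindent\emph{Step 5: the recursion.}
Only the first term on the right of (\ref{eq:main}) is left. Under both $\PP$ and $\PP_i$ we have $\|\nabla V\|\prec\eps^2$. By (\ref{eq:tv}), replacing $\E_i$ by $\E$ in this term costs $O_\prec(\eps^{5/2})$. We sum over $i$, take the supremum over $\Theta$, and use $\nabla\Lambda=\frac18\sum_i\kappa_4(F_i)\nabla V$. The result is
\begin{equation}\label{eq:rec}
\frac1{\sqrt n}\int\|\nabla f-f\nabla\Lambda\|\dd\sigma\prec\sqrt n\,\eps^{5/2}\M=\eps^{1/2}\M .
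\end{equation}
Since $n^{-1/2}\E\|\nabla\Lambda\|\prec1$, it follows that $\I\prec1+\eps^{1/2}\M$.

Let $\I_r$ be the largest value of $\I$ over the models obtained by deleting $r$ columns. For fixed $r$ these models satisfy the standing assumptions, so
\[
\I_r\prec1+\eps^{1/2}\I_{r+1},\qquad\text{and}\qquad\I_r=O(\eps^{-12})\quad\text{by (\ref{eq:crude})}.
\]
Iterating 24 times, we get $\I\prec1$ and $\M=1+\I_1\prec1$. Now (\ref{eq:rec}) is the second assertion of the lemma.

For the first assertion, apply (\ref{eq:transfer}) on $\G_m$, with $f$ in place of $f_i$, to the function $V=|q|^2$. On the sets used there, its Lipschitz constant is $O(n^\delta\eps)$. Hence $\E V=\E_0V+O_\prec(\eps^3)=O(\eps^2)$. By (\ref{eq:theta}), $\|\nabla V\|^2\le16V\max_jQ_{jj}$, and $\{\max_jQ_{jj}\le2\tau\}$ is overwhelming. So $\E\|\nabla V\|^2=O(\eps^4)$, which gives $\E\|\nabla\Lambda\|=O(\sqrt n)$. Together with (\ref{eq:rec}), this shows $\I=O(1)$.
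\end{proof}

\end{document}
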